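# Learning with Equivalence Constraints, and the Cost of Naming the Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Equivalence constraints tell a learner which datapoints belong together, so they determine a classifier only up to a permutation of its labels. With two classes, a single bit seems to be missing. We ask whether it can be supplied by a teacher who knows the target concept and the data distribution, but does not see the learner's sample.

In the distribution-free setting it cannot. We construct an explicit two-class family of VC dimension 2 on a countable domain, whose partitions are learnable at the usual rate. For every protocol with a bounded sample and a bounded number of exchanged bits, even with shared randomness, some target and distribution keep the expected error arbitrarily close to 1/2. With $M$ classes the error stays arbitrarily close to $1-1/M$, for a family of Natarajan dimension at most $2(M-1)$.

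For two classes we also prove converse results. One bit suffices for every family of VC dimension 1. For any family of finite VC dimension, either one bit suffices or no bounded protocol beats guessing in the worst case. On the $L$-th finite piece of our family, the optimal total number of datapoints and bits at constant accuracy and confidence is $\log^*L$, up to a factor $O(\log\log^*L)$.

## 1 Introduction

A multiclass concept $c:X\to\{0,\dots,M-1\}$ consists of a partition of $X$ and a name for each part. An equivalence constraint reports whether two datapoints have the same label, and so it carries information about the partition alone.

Bar-Hillel and Weinshall [6] showed that such constraints are enough to learn the partition. They bounded the VC dimension of the induced problem on pairs in terms of the Natarajan dimension of the original problem. They also converted a hypothesis with sufficiently small error $\varepsilon$ on pairs into a labeling $g$ with

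$$e(J\circ g,c)=O(\varepsilon/K),$$

where $K$ is the probability of the smallest class and $J$ is a permutation of the labels. This permutation depends on the target and on the training sample. We study whether it can be removed.

Some help is clearly needed, because a concept and its relabelings generate the same constraints. Two kinds of help have been used for two classes. Zhang and Yan [16] fix the sign of the classifier with labeled examples. Bao et al. [4, 5] use unequal class probabilities, in which case it is enough to be told which class is larger. The second kind of help is a single bit about the target, but it is useless for equiprobable classes. The first always works, but it requires transmitting a datapoint, whose description can be arbitrarily long.

One might expect that some other short hint can always take the place of "which class is larger", since there are only $M!$ permutations. To test this we allow every possible hint. The learner receives $n$ random points and all the constraints between them. It then exchanges $b$ bits with a teacher who knows the concept and the distribution. The two share randomness and have unlimited computational power.

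In Section 2 we construct a family of Natarajan dimension at most $2(M-1)$ such that, for all finite $n$ and $b$, every protocol satisfies

$$\sup_{D,c}\ \mathbb E\,e(g,c)\ \ge\ 1-\frac1M .$$

This is the error of a random guess. The hard distributions have equiprobable classes, which is the most favorable case for the bounds of [6]. Thus the permutation in those bounds cannot be removed by any bounded amount of advice. It also follows that two learners with independent samples and a common random seed cannot reliably settle on the same names, even arbitrary ones.

In Section 3 we show that the two-class example is extremal. It has VC dimension 2, whereas one bit suffices for every family of VC dimension 1. Its complete failure is also the only possible kind: for a family of finite VC dimension, a fixed advantage over guessing with boundedly many bits can be turned into arbitrary accuracy with one bit.

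Our family is a union of finite families $\mathcal H_L$, on which we nearly determine how data can be traded for advice. With two classes, an advantage $\gamma$ over guessing requires

$$b\ \ge\ \frac{\log^{(n+2)}L}{6(n+2)}-\log\frac{10(n+1)}{\gamma},$$

where $\log^{(r)}$ is the $r$-fold logarithm. Conversely, at constant accuracy and confidence, $O(r\log r)$ points and $O(\log^{(r+1)}L+r\log r)$ bits suffice for every $r\ge2$.

The closest techniques come from private and replicable learning, where $\log^*$ lower bounds are known for thresholds and for finding an interior point of a sample [9, 3, 13]. These results do not settle our question. Thresholds have VC dimension 1, so one bit suffices to name their classes. Our construction combines an interval structure with a rapidly mixing random walk. The main new step is to decompose an arbitrary naming rule into martingale increments along the walk. The sizes of these increments behave like a solution to the interior point problem, and we can then apply the homogeneous-set argument of Alon et al. [3]. The idea that expansion can prevent locally consistent labelings from being matched globally also appears in agreement testing [10].

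## 2 From partitions to labeled classifiers

Section 2.1 defines the model and states the main result. Section 2.2 constructs the family, and Section 2.3 proves the lower bound.

### 2.1 PAC framework with a teacher

We use the following notation:

- $X$ is a countable input space, and $D$ is a distribution on $X$, unknown to the learner.
- $\mathcal H$ is a family of concepts $X\to\{0,\dots,M-1\}$, and $c\in\mathcal H$ is the target.
- $e(g,c)=D(g(x)\ne c(x))$ is the error of a classifier $g$. No relabeling is allowed.
- The learner's *view* $O$ consists of independent points $x_1,\dots,x_n\sim D$ and all the constraints $1_{c(x_i)=c(x_j)}$.
- $\log x=\max(1,\log_2x)$, and $\log^*x$ is the least $r$ with $\log^{(r)}x=1$. Also $\exp_0(x)=x$ and $\exp_{r+1}(x)=2^{\exp_r(x)}$.

In an *$(n,b)$-protocol* the learner holds $O$ and the teacher holds $(D,c)$. They share a random seed $\omega$, independent of their inputs, which includes any private randomness. They exchange $b$ bits interactively. The learner then outputs a classifier $g$, which need not belong to $\mathcal H$.

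We write $g_{\omega,\tau,O}$ for the output on transcript $\tau\in\{0,1\}^b$. As in any communication protocol,

$$1_{\text{the transcript is }\tau}=a(\omega,\tau,O)\,\psi(\omega,\tau,D,c). \tag{1}$$

Here $a\in\{0,1\}$ indicates that each of the learner's bits in $\tau$ is the one it would send after the preceding bits. The factor $\psi\in\{0,1\}$ does the same for the teacher.

**Theorem 1.** *For every $M\ge2$ there is a family $\mathcal H$ on a countable domain, of Natarajan dimension at most $2(M-1)$, with the following property. For all $n,b$, every $(n,b)$-protocol and every $\gamma>0$, there are $c\in\mathcal H$ and a distribution $D$, under which the $M$ classes are equiprobable, such that*

$$\mathbb E\,e(g,c)\ge1-\frac1M-\gamma .$$

For two classes the Natarajan dimension is the VC dimension. By Theorems 2 and 5 of [6], for fixed $M$ and equiprobable classes, $O(\varepsilon^{-1}\log\frac1{\varepsilon\delta})$ constraints suffice to learn this family *up to a permutation*, with error $\varepsilon$ and confidence $1-\delta$.

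### 2.2 A family of tracks

A datapoint will be a time-stamped position of a moving object, and a class will be the track of one object.

Fix $L\ge2$, and let $q$ be the least prime above $2L^3$. Choose disjoint sets $N_1,\dots,N_L\subset\mathbb F_q$, each of size $2L^2$. Put

$$G=\mathbb F_q^{2L},\qquad w(z)=(1,z,\dots,z^{2L-1}),\qquad X_L=\{1,\dots,L\}\times G .$$

A *walk* is a sequence $V_0,\dots,V_L\in G$ with

$$V_t=V_{t-1}+s_t\,w(z_t),\qquad s_t\in\mathbb F_q\setminus\{0\},\quad z_t\in N_t .$$

Its *track* is $\{(t,V_t):1\le t\le L\}\subset X_L$. In a *random walk*, $V_0$ and all the $s_t,z_t$ are uniform and independent. Each $V_t$ is then uniform on $G$.

A concept in $\mathcal H_L$ is given by $M-1$ pairwise disjoint tracks. They receive the labels $1,\dots,M-1$, and all other points receive the label 0. We let $X$ be the disjoint union of the sets $X_L$ for $L\ge M$. The family $\mathcal H$ is the union of the $\mathcal H_L$, with every concept extended by 0.

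The construction has two properties. The first is that two sightings of an object determine its motion between them. The same property bounds the VC dimension of unique shortest paths [1].

**Lemma 1.** *Two walks that agree at times $t<t'$ agree at all times between them. Consequently, the tracks have VC dimension at most 2, and $\mathcal H$ has Natarajan dimension at most $2(M-1)$.*

*Proof.* Agreement at both times gives

$$\sum_{j=t+1}^{t'}\big(s_jw(z_j)-s'_jw(z'_j)\big)=0 .$$

At most $2L$ distinct vectors $w(z)$ occur, and they are linearly independent by the Vandermonde determinant. Since the sets $N_j$ are disjoint, each summand vanishes separately. The two walks therefore take the same steps.

Three points shattered by tracks must lie on one track, and hence have distinct times. Any track containing the outer two contains the middle one, a contradiction.

Finally, let $S$ be Natarajan-shattered by $\mathcal H$, with two witness labels at each point. For $i\ge1$, the points having $i$ as a witness label are shattered by tracks, so there are at most two of them. Every point has a nonzero witness label, so $|S|\le2(M-1)$. □

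The second property is that a single step nearly erases the correlation with any fixed function of the position. The steps are a variant of the small-bias powering construction of [2].

Take $M$ independent random walks, and write $\mathbf V_t=(V_t^0,\dots,V_t^{M-1})$. In the rest of this section, $\|\cdot\|$ is the $L^2$ norm of a random variable.

**Lemma 2.** *If $u:G^M\to\mathbb R$ has mean zero and $1\le t\le L$, then*

$$\big\|\mathbb E[u(\mathbf V_t)\mid\mathbf V_{t-1}]\big\|\le\frac1L\,\|u(\mathbf V_t)\| .$$

*Proof.* A nontrivial character of $G$ sends $s\,w(z)$ to $e^{2\pi i\,s\,p(z)/q}$, where $p$ is a nonzero polynomial of degree less than $2L$. Let $\theta<1/L$ be the fraction of $N_t$ on which $p$ vanishes. The mean of the character over a step is

$$\theta-\frac{1-\theta}{q-1},$$

which has absolute value at most $1/L$. By independence, the same bound holds for every nontrivial character of $G^M$. The transition operator is diagonal in the characters, so Parseval's identity gives the claim. □

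### 2.3 The connection between advice and sample size

We prove a quantitative form of Thm. 1.

**Theorem 2.** *Let $0<\gamma\le1$ and $L\ge M$, and suppose that*

$$L\ \ge\ \exp_{n+2}\Big(6(n+2)\Big(b+\log\frac{10(n+1)}\gamma\Big)\Big). \tag{2}$$

*For every $(n,b)$-protocol there are $c\in\mathcal H_L$ and a distribution $D$ on $X_L$ with equiprobable classes, such that $\mathbb E\,e(g,c)\ge1-1/M-\gamma$.*

Thm. 1 follows from Lemma 1 and Thm. 2 by taking $L$ large enough.

The main step is the next lemma. It finds a set of times on which the average of a given sample statistic hardly depends on the walks. We use the following form of Ramsey's theorem, due to Erdős and Rado [11] and stated this way in [3]:

> Let $k>j\ge2$ and $L\ge\exp_{j-1}(3kQ\log Q)$. For every coloring of the $j$-subsets of $\{1,\dots,L\}$ with $Q$ colors, there is a $k$-subset all of whose $j$-subsets have the same color.

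**Lemma 3.** *Let $m\ge1$, and let $\zeta$ be a random variable independent of the walks. For each $m$-subset $A$ of $\{1,\dots,L\}$, let $\phi_A$ be a function of $\zeta$ and $(\mathbf V_t)_{t\in A}$, with $|\phi_A|\le1$ and $\mathbb E[\phi_A\mid\zeta]=0$. If $k>m+1$ and $L\ge\exp_m((k+1)^{3(m+1)})$, then there is a set $T$ of $k$ times such that*

$$\Big\|\operatorname*{avg}_{A\subset T,\ |A|=m}\phi_A\Big\|\le3\sqrt{m/k}.$$

*Proof.* Let $\mathcal F_t$ be the $\sigma$-field generated by $\zeta,\mathbf V_0,\dots,\mathbf V_t$, and define

$$F_A(t)=\big\|\mathbb E[\phi_A\mid\mathcal F_t]\big\|^2\in[0,1].$$

This function is nondecreasing in $t$, and it is constant for $t\ge\max A$.

By the Markov property, $\mathbb E[\phi_A\mid\mathcal F_{\min A}]$ is a function of $\zeta$ and $\mathbf V_{\min A}$ alone. It has mean zero given $\zeta$. Applying Lemma 2 for each value of $\zeta$, we obtain

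$$F_A(t)\le L^{-2}\qquad\text{for }t<\min A . \tag{3}$$

We now choose $T$. Give each set $B=\{t_0<\dots<t_m\}$ the color

$$\Big(\big\lfloor kF_{B\setminus\{t_i\}}(t_i)\big\rfloor\Big)_{i=0}^{m}.$$

There are at most $Q=(k+1)^{m+1}$ colors, and $3kQ\log Q\le Q^3$. Ramsey's theorem therefore gives a set $T=\{u_1<\dots<u_k\}$ whose $(m+1)$-subsets all have the same color.

Fix an $m$-subset $A\subset T$. Call a maximal run of consecutive elements of $T$ outside $A$ a *gap*. If $u,u'$ lie in the same gap, they have the same rank in $A\cup\{u\}$ and $A\cup\{u'\}$ respectively. These two sets have the same color, so

$$|F_A(u)-F_A(u')|\le1/k . \tag{4}$$

Let $\mathcal G_0=\sigma(\zeta)$ and $\mathcal G_i=\mathcal F_{u_i}$. Then

$$\phi_A=\sum_{i=1}^k\Delta_i^A,\qquad \Delta_i^A=\mathbb E[\phi_A\mid\mathcal G_i]-\mathbb E[\phi_A\mid\mathcal G_{i-1}].$$

The filtration does not depend on $A$. Hence $\Delta_i^A$ and $\Delta_j^{A'}$ are orthogonal whenever $i\ne j$, for any $A,A'$. Also $\|\Delta_i^A\|^2=F_A(u_i)-F_A(u_{i-1})$, where the second term is read as 0 when $i=1$.

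Call $i$ *active* for $A$ if $u_i\in A$, or if $i>1$ and $u_{i-1}\in A$. Write $\phi_A=\alpha_A+\rho_A$, where $\alpha_A$ is the sum of the active increments.

The squared norms of the inactive increments telescope within each gap. A gap before $\min A$ contributes at most $L^{-2}\le1/k$, by (3). Each of the at most $m-1$ inner gaps contributes at most $1/k$, by (4). A gap after $\max A$ contributes nothing. Therefore

$$\|\rho_A\|^2\le m/k . \tag{5}$$

On the other hand, a fixed index $i$ is active for at most a fraction $2m/k$ of the sets $A$. Orthogonality and the Cauchy–Schwarz inequality give

$$\Big\|\operatorname*{avg}_A\alpha_A\Big\|^2=\sum_{i=1}^k\Big\|\operatorname*{avg}_A1_{i\text{ active for }A}\,\Delta_i^A\Big\|^2\le\frac{2m}k\operatorname*{avg}_A\sum_{i=1}^k\|\Delta_i^A\|^2\le\frac{2m}k .$$

Together with (5), this bounds the required norm by $(1+\sqrt2)\sqrt{m/k}$. □

*Proof of Thm. 2.* Fix a protocol. Extend the learner arbitrarily, so that it is defined on every list of $n$ points with any equivalence relation on their indices. Put

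$$m=n+1,\qquad k=\lceil81\cdot4^bm^2/\gamma^2\rceil .$$

Since $k+1\le(10\cdot2^bm/\gamma)^2$, condition (2) implies the size condition of Lemma 3. In particular $L\ge k$.

Given times $t_0,\dots,t_n$ and labels $y_0,\dots,y_n$, define

$$x_j=(t_j,V^{y_j}_{t_j}).$$

Let $O$ consist of $x_1,\dots,x_n$ and the constraints $1_{y_i=y_j}$ for $1\le i,j\le n$. The point $x_0$ serves as a test point.

Let $\zeta=(\omega,\tau)$, where $\tau$ is uniform on $\{0,1\}^b$ and independent of everything else. For an $m$-set $A$ of times, define

$$\phi_A=\operatorname{avg}\ a(\omega,\tau,O)\Big(1_{g_{\omega,\tau,O}(x_0)=y_0}-\frac1M\Big).$$

The average is over all orderings $t_0,\dots,t_n$ of $A$ and all choices of $y_0,\dots,y_n$.

Clearly $|\phi_A|\le1$, and $\phi_A$ depends only on $\zeta$ and $(\mathbf V_t)_{t\in A}$. To see that it is centered, add 1 modulo $M$ to every label $y_j$, and renumber the walks in the same way. This preserves the joint distribution of the walks and the labels. It leaves $O$ and $x_0$ unchanged, and it shifts $y_0$. Thus $y_0$ is uniform given $(O,x_0)$, and $\mathbb E[\phi_A\mid\zeta]=0$.

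Let $T$ be the set given by Lemma 3. Call $\mathbf V$ *good* if its $M$ tracks are pairwise disjoint. For good $\mathbf V$, let $c\in\mathcal H_L$ give label $i$ to the track of $V^i$ for every $i\ge1$. The track of $V^0$ then has label 0. Let $D$ be uniform on

$$\{(t,V_t^i):t\in T,\ 0\le i<M\},$$

so that the classes are equiprobable. For other $\mathbf V$, give the teacher some fixed input. The probability of this exception is

$$p\le L\binom M2q^{-2L}\le\frac1L\le\frac\gamma{81}.$$

Now draw the pairs $(t_j,y_j)$ independently and uniformly from $T\times\{0,\dots,M-1\}$, and run the protocol on $O$. Define

$$\operatorname{adv}(\mathbf V)=\Pr(g(x_0)=y_0\mid\mathbf V)-\frac1M .$$

For good $\mathbf V$ this equals $1-1/M-\mathbb E\,e(g,c)$.

The $m$ times are distinct except with probability $m^2/(2k)$ at most. Conditioned on their being distinct, they form a uniformly ordered, uniformly chosen $m$-subset of $T$. By (1), the expected advantage under this conditioning is

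$$2^b\,\mathbb E\Big[\psi(\omega,\tau,D,c)\operatorname*{avg}_{A\subset T}\phi_A\Big].$$

Since $|\psi|\le1$, Lemma 3 yields

$$\mathbb E\operatorname{adv}(\mathbf V)\le3\cdot2^b\sqrt{m/k}+\frac{m^2}{2k}\le\frac\gamma3+\frac\gamma{162}.$$

If every good $\mathbf V$ had advantage at least $\gamma$, the left side would be at least $(1-p)\gamma-p\ge79\gamma/81$. Hence some good $\mathbf V$ has advantage less than $\gamma$, and it supplies the required $D$ and $c$. □

One application considered in [6] involves uncoordinated teachers, each of whom uses subjective labels. The next corollary shows that no convention agreed in advance can coordinate them in general.

**Corollary 1.** *Let $\mathcal H$ be the two-class family of Thm. 1, and let $\varepsilon<1/2$ and $\gamma>0$. Suppose that two learners share a seed and receive independent views of a fixed size. For some $D$ and $c\in\mathcal H$, the probability that both outputs are within $\varepsilon$ of $c$, or both are within $\varepsilon$ of $1-c$, is at most $(1/2+\gamma)/(1-\varepsilon)$.*

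*Proof.* The teacher simulates the second learner and reports whether its output is closer to $c$ or to $1-c$. In the latter case the first learner flips its own output. On the stated event the result has accuracy at least $1-\varepsilon$. Now apply Thm. 1 with $b=1$. □

## 3 From short advice to labeled classifiers

Throughout this section $M=2$. Section 3.1 characterizes the families for which bounded advice is enough, and Section 3.2 gives a protocol for tracks.

We use the standard bound of [8]. In a family of VC dimension $d$, a labeled sample of size $O((d\log\frac1\varepsilon+\log\frac1\delta)/\varepsilon)$ ensures, with probability at least $1-\delta$, that every consistent hypothesis has error at most $\varepsilon$.

### 3.1 Naming the classes with a single bit

Here we write the two labels as $\pm1$. A *signature* for $\mathcal H$ is a map $\phi$ from labeled samples $(x,y)\in X^m\times\{\pm1\}^m$, for some $m$, to the unit ball of a real Hilbert space. It must have two properties:

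- It is odd in the labels: $\phi(x,-y)=-\phi(x,y)$.
- For some $\beta>0$, its mean $\Phi=\mathbb E_{x\sim D^m}\,\phi(x,c(x))$ has norm at least $\beta$, for every $D$ and every $c\in\mathcal H$.

The hint "which class is larger" corresponds to $\phi=y_1$, which fails the second requirement when the classes are balanced. The next proof follows the familiar passage from communication protocols to margins [15], and uses hyperplane rounding [12].

**Theorem 3.** *For a two-class family $\mathcal H$ of finite VC dimension, the following are equivalent. Each guarantee is required for all $D$ and all $c\in\mathcal H$.*

1. *For some $n,b$ and $\gamma>0$, an $(n,b)$-protocol has $\mathbb E\,e(g,c)\le1/2-\gamma$.*
2. *$\mathcal H$ has a signature.*
3. *For all $\varepsilon,\delta>0$, there is an $(n,1)$-protocol with $e(g,c)\le\varepsilon$ with probability at least $1-\delta$.*
4. *For all $\varepsilon,\delta>0$, two learners with a shared seed, independent views of some fixed size, and no communication can ensure the following with probability at least $1-\delta$: both outputs are within $\varepsilon$ of $c$, or both are within $\varepsilon$ of $-c$.*

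*Proof.* Assume statement 1. Given labeled points indexed by $0,\dots,n$, let $O$ be the view formed by the last $n$. Define an element of $L^2(\omega,\tau)$, with $\tau$ uniform, by

$$\phi(x,y)(\omega,\tau)=a(\omega,\tau,O)\,g_{\omega,\tau,O}(x_0)\,y_0 .$$

Flipping all the labels leaves $O$ unchanged, so $\phi$ is odd. By (1),

$$2\gamma\le\mathbb E[g(x_0)c(x_0)]=2^b\langle\psi,\Phi\rangle\le2^b\|\Phi\| .$$

This proves statement 2.

Now assume statement 2. Since $X$ is countable, we may take the Hilbert space to be separable. Let the seed contain an independent standard Gaussian for each vector of an orthonormal basis. Write $\xi(v)$ for the corresponding Gaussian linear form in $v$.

A learner labels its sample in one of the two ways allowed by the constraints, say by $y=\sigma c(x)$ with $\sigma=\pm1$ unknown. It averages $\phi$ over $s$ disjoint blocks of $m$ points. The result is $\sigma\hat\Phi$, where $\hat\Phi$ is the average under the true labels, and $\mathbb E\|\hat\Phi-\Phi\|^2\le1/s$.

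Given the sample, the signs of $\xi(\hat\Phi)$ and $\xi(\Phi)$ differ with probability at most $\|\hat\Phi-\Phi\|/\beta$. Indeed, if this ratio is below 1, the angle $\theta$ between the two vectors is acute, its sine is at most the ratio, and the probability is $\theta/\pi$. For $s\ge16/(\beta\delta)^2$, the signs therefore differ with overall probability at most $\delta/4$.

The learner multiplies its labels by $\operatorname{sign}\xi(\sigma\hat\Phi)$. When the two signs agree, the new labels are those of $Jc$, where $J=\operatorname{sign}\xi(\Phi)$ does not depend on the sample. The learner outputs a consistent member of $\mathcal H\cup(-\mathcal H)$, which is a family of finite VC dimension. For a large enough sample, this output is within $\varepsilon$ of $Jc$ with probability at least $1-\delta/2$. Applying this to both learners gives statement 4. If instead the teacher sends $J$, and the learner multiplies its output by $J$, we get statement 3.

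Finally, take $\varepsilon=\delta=1/10$. Statement 3 gives expected error at most $1/5$. So does statement 4, by the simulation in the proof of Corollary 1. Each therefore implies statement 1. □

We next show that the dimension in Thm. 1 is the smallest possible for two classes. The proof uses the tree structure of families of dimension 1, described in [7].

**Theorem 4.** *Every two-class family of VC dimension at most 1 has a signature with $m=4$ and $\beta=1/(10\sqrt3)$. In particular, one bit of advice suffices for it.*

*Proof.* Multiplying all concepts and labels by a fixed function $X\to\{\pm1\}$ commutes with flipping the labels. We may therefore assume that $\mathcal H$ contains the constant $-1$.

Let $\mathcal H_x=\{h\in\mathcal H:h(x)=1\}$. Any two such sets are nested or disjoint, since otherwise two points would be shattered. Hence $\mathcal H$ has a linear order in which every $\mathcal H_x$ is an interval. For finite $\mathcal H$, take a depth-first order of the inclusion tree. The general case follows by compactness, as each interval condition involves only three concepts.

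If $\mathcal H_x$ and $\mathcal H_z$ are nonempty and disjoint, let $o(x,z)$ be $1$ when $\mathcal H_x$ precedes $\mathcal H_z$, and $-1$ when it follows. Otherwise let $o(x,z)=0$. Let $R(x,y)$ indicate that a labeled sample of four points is consistent with some member of $\mathcal H$. Define three odd statistics,

$$\phi_1=y_1,\qquad\phi_2=R(x,y)-R(x,-y),\qquad\phi_3=\frac{y_1-y_2}2\,o(x_1,x_2),$$

with means $\Phi_1,\Phi_2,\Phi_3$. The true labels are always consistent, so $\Phi_2$ is the probability that the flipped labels are not.

Let $\phi_3'$ be $\phi_3$ evaluated on the third and fourth points. The product $\phi_3\phi_3'$ vanishes unless $y_1\ne y_2$ and $y_3\ne y_4$. This event has probability $((1-\Phi_1^2)/2)^2$.

Suppose that the event occurs and that some $c'\in\mathcal H$ realizes the flipped labels. For every positive sample point $x$ and negative sample point $z$,

$$c\in\mathcal H_x\setminus\mathcal H_z,\qquad c'\in\mathcal H_z\setminus\mathcal H_x .$$

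The two sets are then disjoint, and $o(x,z)$ records only whether $c$ precedes $c'$. Hence $\phi_3\phi_3'=1$. Since $\phi_3$ and $\phi_3'$ are independent,

$$\Phi_3^2=\mathbb E[\phi_3\phi_3']\ge\Big(\frac{1-\Phi_1^2}2\Big)^2-2\Phi_2 .$$

If all three means had absolute value at most $1/10$, the left side would be at most $0.01$ and the right side at least $0.045$. Thus $(\phi_1,\phi_2,\phi_3)/\sqrt3$ is the required signature. □

### 3.2 Naming tracks with short advice

The iterated logarithm in Thm. 2 reflects the true cost of naming tracks.

**Theorem 5.** *For all $L\ge2$, integers $r\ge1$ and $0<\varepsilon,\delta\le1/2$, the two-class family $\mathcal H_L$ has a protocol in which only the teacher speaks, with*

$$n=O\Big(r\log\frac r\delta+\frac1\varepsilon\log\frac1{\varepsilon\delta}\Big),\qquad b=O\Big(\log^{(r+1)}L+r\log\frac r\delta\Big).$$

*For every $D$ and $c\in\mathcal H_L$, it achieves $e(g,c)\le\varepsilon$ with probability at least $1-\delta$.*

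The teacher selects two points on the target track and sends their hash values. For each of the two possible labelings of its sample, the learner builds a short list of candidate points. With high probability the true labeling yields a list containing both selected points, while Lemma 1 prevents the flipped labeling from doing so. Appendix A gives the proof.

**Corollary 2.** *Let $C(L)$ be the least value of $n+b$ over protocols that learn the two-class family $\mathcal H_L$ with $\varepsilon=\delta=1/10$ under every distribution. Then*

$$(1-o(1))\log^*L\ \le\ C(L)\ \le\ O(\log^*L\cdot\log\log^*L).$$

*Proof.* For the upper bound take $r=\log^*L$ in Thm. 5. For the lower bound, such a protocol has expected error at most $1/5$, so (2) must fail for $\gamma=1/4$. This gives $\log^*L\le C(L)+O(1+\log^*C(L))$. □

## 4 Concluding remarks

Learning a partition and learning a labeled concept differ by one of $M!$ permutations, yet no bounded exchange with an informed teacher closes the gap in general. The reason is that a permutation has meaning only relative to a reference labeling. For tracks, the learner and the teacher cannot establish a common one.

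The lower bound is distribution-free, and the hard distribution depends on the protocol. This restriction is needed. If both parties know $D$, they can draw a common datapoint from the seed, and with two classes its label supplies the missing bit.

Two questions remain open. The first is whether the existence of a signature has a purely combinatorial description. The second is whether some finite families of constant VC dimension have a naming cost that grows much faster than $\log^*$ of the domain size.

## A Proof of Thm. 5

We first construct the lists. The recursion from positions to levels of a binary tree is adapted from the interior point algorithms of [9, 14].

**Lemma 4.** *For all $L\ge1$ and $r\ge0$, one can assign to each $S\subseteq\{1,\dots,L\}$ a list $\Lambda_r(S)\subseteq\{1,\dots,L\}$ with the following properties.*

1. *If $|S|\le n$ and $n\ge1$, then $|\Lambda_r(S)|\le(3n)^r\lceil\log^{(r)}L\rceil$.*
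2. *Let $\alpha>0$, and let $\mu$ be a measure on $\{1,\dots,L\}$ of total mass greater than $2r\alpha$. There is a point $v$ between the least and greatest points of its support, inclusive, and there are at most $r$ sets of mass at least $\alpha$, such that $v\in\Lambda_r(S)$ whenever $S$ meets all these sets.*

*Proof.* A *block of level $j$* is a set $\{i2^j+1,\dots,(i+1)2^j\}$. For $x\ne y$, let $\lambda(x,y)\in\{1,\dots,\lceil\log L\rceil\}$ be the least level at which $x$ and $y$ share a block.

Let $\Lambda_0(S)$ be the whole domain. For $r\ge1$, the list $\Lambda_r(S)$ contains $S$. In addition, for every $x\in S$ and every

$$j\in\Lambda_{r-1}\big(\{\lambda(x,y):y\in S,\ y\ne x\}\big),$$

it contains those endpoints of the level $j-1$ block of $x$ that lie in the domain. The inner list is taken over the domain $\{1,\dots,\lceil\log L\rceil\}$. Property 1 follows by induction, using $\lceil\log\lceil z\rceil\rceil=\lceil\log z\rceil$.

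We prove property 2 by induction as well. For $r=0$, take any point of the support. For $r\ge1$, let $I$ be a minimal block of mass at least $\alpha$. If $I$ is a single point, let $v$ be that point and use the single set $I$.

Otherwise both halves of $I$ have mass less than $\alpha$, so $\mu(I)<2\alpha$. For $y\notin I$, the value $\lambda(x,y)$ is the same for all $x\in I$, and it exceeds the level of $I$. Push the restriction of $\mu$ to the complement of $I$ forward under this map. The resulting measure $\mu'$ has mass greater than $2(r-1)\alpha$, so induction gives a level $j$ and at most $r-1$ sets. Our sets are their preimages, together with $I$.

Since $j\ge\min\operatorname{supp}\mu'$, there is a block $B\supseteq I$ of level $j-1$. Since $j\le\max\operatorname{supp}\mu'$, some point $y$ in the support of $\mu$ lies outside $B$. Let $v$ be the endpoint of $B$ facing $y$. It lies between $y$ and a support point in $I$.

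Suppose $S$ meets all our sets, and choose $x\in S\cap I$. The levels $\lambda(x,y')$, for $y'\in S\setminus\{x\}$, meet all the sets chosen for $\mu'$. Hence the inner list contains $j$, and $v\in\Lambda_r(S)$. □

*Proof of Thm. 5.* Put

$$\alpha=\frac1{31r},\qquad n_0=\Big\lceil31r\ln\frac{15r}\delta\Big\rceil .$$

It suffices to identify the true labeling of the first $n_0$ sample points with probability at least $1-2\delta/3$. The constraints then label the whole sample, and the learner outputs a consistent concept. By Lemma 1 and [8], a further $O(\varepsilon^{-1}\log\frac1{\varepsilon\delta})$ points make this last step fail with probability at most $\delta/3$.

The teacher's first bit says whether class 1 has probability less than $1/3$. If so, the learner gives label 1 to the smaller, possibly empty, class among the first $n_0$ points. By Hoeffding's inequality this fails with probability at most $e^{-n_0/18}\le\delta/3$.

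Otherwise, let $V$ be the target walk and set $\mu(t)=D(\{(t,V_t)\})$. Splitting atoms if necessary, write $\mu=\mu_1+\dots+\mu_5$, where the five parts have equal mass and

$$\max\operatorname{supp}\mu_i\le\min\operatorname{supp}\mu_{i+1}.$$

Each part has mass at least $1/15>2r\alpha$. Apply Lemma 4 to $\mu_2$ and $\mu_4$, obtaining times $v\le v'$ and at most $2r$ sets.

The seed contains a uniformly random function $\chi:X_L\to\{0,1\}^\ell$, where

$$\ell=\Big\lceil\log\Big(\frac3\delta\,(3n_0)^r\big\lceil\log^{(r)}L\big\rceil\Big)\Big\rceil .$$

The teacher sends $\chi(v,V_v)$ and $\chi(v',V_{v'})$. The total length $1+2\ell$ is within the stated bound.

The learner tests each of the two labelings of its first $n_0$ points as follows:

- It chooses, independently of $\chi$, a walk $W$ whose concept is consistent with the labeling. If there is none, it rejects the labeling.
- It forms the list $\{(t,W_t):t\in\Lambda_r(S)\}$, where $S$ is the set of times of the points labeled 1.
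- It accepts the labeling if both received hash values occur among the hashes of the list.

Let $E$ be the event that the times of the true class 1 points, among the first $n_0$, meet the sets from Lemma 4 and the supports of $\mu_1,\mu_3,\mu_5$. These are at most $5r$ sets, each of $\mu$-mass at least $\alpha$. Hence $E$ fails with probability at most $5re^{-\alpha n_0}\le\delta/3$.

Assume $E$. Under the true labeling, $W$ agrees with $V$ at some time at most $v$ and at some time at least $v'$. By Lemma 1 it agrees with $V$ at both $v$ and $v'$. Both times belong to $\Lambda_r(S)$, so the true labeling is accepted.

There is also a class 1 sample point $(t,V_t)$ with $v\le t\le v'$. The flipped labeling gives it label 0, so any walk $W$ consistent with that labeling has $W_t\ne V_t$. By Lemma 1, the track of $W$ misses at least one of the two selected points. The hash of that point occurs in the list with probability at most $|\Lambda_r(S)|\,2^{-\ell}\le\delta/3$.

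Thus, with probability at least $1-2\delta/3$, the true labeling is the only one accepted. □
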